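# Limits of a priori stopping for an iterative Bregman method with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman iteration with a constant parameter for least-squares problems with pointwise bounds in $L^2(\Omega)$. Suppose that the iterates for exact data converge like $k^{-\nu}$, $0<\nu<1$, and that the data carry deterministic noise of level $\delta$. An index selected from the noisy iterates gives an error $O(\delta^{2\nu/(2\nu+1)})$. The best index chosen with full knowledge of the exact problem, but not of the noise, gives $O(\delta^{4\nu/(5\nu+2)})$. An index depending only on $\delta$ and $\nu$ gives $O(\delta^{2\nu/(3\nu+1)})$. We construct examples showing that none of these exponents can be increased for this class of problems. In particular, there are problems on which every a priori stopping rule loses a power of $\delta$. Such a loss also occurs for the one-dimensional Poisson equation with suitable nonconstant bounds, under a source condition.

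## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and measurable, $Y$ a Hilbert space, and $S:L^2(\Omega)\to Y$ linear and bounded. For $z\in Y$ and $u_a\le u_b$ in $L^\infty(\Omega)$, we consider

$$\text{Minimize } H(u):=\tfrac12\|Su-z\|^2\quad\text{over } U_{\rm ad}:=\{u\in L^2(\Omega): u_a\le u\le u_b\}.\tag{P}$$

The target $z$ need not be attainable. Let $u^\dagger$ be a solution, and suppose that only $z^\delta$ with $\|z^\delta-z\|\le\delta$ is available.

Pörner and Wachsmuth [8] applied the Bregman iteration of [6, 1] to (P). Denote its iterates for $z$ and $z^\delta$ by $u_k$ and $u_k^\delta$. For a constant parameter, Pörner [7] proved

$$\sum_{j\le k}\|u_j^\delta-u_j\|^2=O(k^3\delta^2)$$

and derived an a priori stopping rule by balancing this bound against the error for exact data. When the latter is bounded by $k^{-\nu}$ through the active set condition with $\nu<1/2$, his argument gives the order $\delta^{\nu/(\nu+1)}$ for the best iterate up to the stopping index. He notes that estimates of a single difference $\|u_k^\delta-u_k\|$ are lacking, and proposes the a priori rule as a benchmark for a posteriori rules.

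We determine how far this passage from exact to noisy data can be improved. Put

$$\mathcal E_k(\delta):=\sup_{\|z^\delta-z\|\le\delta}\|u_k^\delta-u^\dagger\|,\qquad E_{\rm pri}(\delta):=\inf_{k\ge1}\mathcal E_k(\delta),$$

$$E_{\rm post}(\delta):=\sup_{\|z^\delta-z\|\le\delta}\ \inf_{k\ge1}\|u_k^\delta-u^\dagger\|.$$

No a priori rule has a worst-case error below $E_{\rm pri}$, even if it knows $S$, $z$ and $u^\dagger$. The quantity $E_{\rm post}$ plays the same role for rules that see the noisy iterates.

Earlier results suggest that these two quantities have the same order. For Tikhonov regularization of (P) with parameter $\alpha$, the noise error is at most $\delta/\sqrt\alpha$ [10, Theorem 3.1]. Hence a rate $\alpha^\nu$ for exact data gives $\delta^{2\nu/(2\nu+1)}$ with an a priori choice. For linear spectral methods, including our iteration without bounds, rates for exact and noisy data are equivalent [5, 4]. Hohage and Weidling [4, Lemma 4.2] even prove $E_{\rm pri}\le2\sqrt2\,E_{\rm post}$ for that iteration, on a set of noise levels whose gaps are bounded on a logarithmic scale. For convex penalties and attainable data, the rates proved under source conditions and variational inequalities agree for a priori stopping and for the discrepancy principle [3, 2].

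With bounds, the orders can differ. For a constant parameter and the class of all problems (P) with $\|u_k-u^\dagger\|=O(k^{-\nu})$, $0<\nu<1$, we obtain the following optimal exponents of $\delta$ (Corollary 4.2).

| The index may depend on | Optimal exponent | For $\nu=1/2$ |
|---|---|---|
| $\delta$, $\nu$ and the noisy iterates | $2\nu/(2\nu+1)$ | $1/2$ |
| $\delta$ and the whole exact problem | $4\nu/(5\nu+2)$ | $4/9$ |
| $\delta$ and $\nu$ only | $2\nu/(3\nu+1)$ | $2/5$ |

While a bound is active, noise accumulates in the subgradient without affecting the control. It can then be released within a few steps. A given perturbation spoils only a small share of the indices in this way, but every index in the relevant range may be spoiled by some perturbation.

Section 2 recalls the iteration. Section 3 estimates single iterates and proves the upper bounds. Section 4 proves the lower bounds, using compact injective operators and constant bounds. Section 5 treats the Poisson equation.

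**Notation.** The norms of $L^2(\Omega)$ and $Y$ are both written $\|\cdot\|$, and $P$ is the pointwise projection onto $U_{\rm ad}$. Positive constants $c$ may vary and do not depend on $k$, $\delta$ or $z^\delta$. We write $a\asymp b$ if $a/b$ lies between two such constants.

## 2 Bregman iteration

Let $J(u)=\frac12\|u\|^2$ on $U_{\rm ad}$ and $J=\infty$ elsewhere. Let $D^\lambda(u,v)=J(u)-J(v)-(\lambda,u-v)$ for $\lambda\in\partial J(v)$. We use a constant parameter $\alpha$. After dividing $S$, $z$ and $\delta$ by $\sqrt\alpha$, we may take $\alpha=1$.

**Algorithm 1.** Start with $\mu_0=0$, $\lambda_0=0$ and $u_0=P(0)$. For $k\ge1$, let $u_k$ minimize $H(u)+D^{\lambda_{k-1}}(u,u_{k-1})$. Then set $\mu_k=\mu_{k-1}+z-Su_k$ and $\lambda_k=S^*\mu_k$.

The subproblems are strictly convex. By their optimality conditions, the iterates are the unique solution of

$$u_k=P(\lambda_k),\qquad \lambda_k=S^*\mu_k,\qquad \mu_k=\mu_{k-1}+z-Su_k.\tag{2.1}$$

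A superscript $\delta$ marks quantities computed from $z^\delta$, and $\xi:=z^\delta-z$. With $p^\dagger:=S^*(z-Su^\dagger)$, optimality of $u^\dagger$ means that $(p^\dagger,u^\dagger-u)\ge0$ for all $u\in U_{\rm ad}$.

We use the standard source condition and an assumption that records the speed of the exact iteration.

**Assumption SC.** There is $w\in Y$ with $u^\dagger=P(S^*w)$.

**Assumption R$(\nu,\theta)$.** Here $\nu>0$ and $0\le\theta\le1/2$. For all $k\ge1$,

$$\|u_k-u^\dagger\|\le ck^{-\nu},\qquad H(u_k)-H(u^\dagger)\le ck^{2\theta-2\nu-1}.$$

Abbreviate $D(v,\mu):=D^{S^*\mu}(v,P(S^*\mu))$. For $v\in U_{\rm ad}$, $u=P(S^*\mu)$ and $u'=P(S^*\mu')$,

$$D(v,\mu)\ge\tfrac12\|v-u\|^2,\qquad D(u,\mu')+D(u',\mu)=(\mu-\mu',S(u-u')).\tag{2.2}$$

The next lemma is the descent inequality of [6] and its perturbed form.

**Lemma 2.1.** For $v\in U_{\rm ad}$ and $j\ge1$,

$$D(v,\mu_j)+\tfrac12\|S(v-u_j)\|^2\le D(v,\mu_{j-1})+H(v)-H(u_j),\tag{2.3}$$

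$$D(v,\mu_j^\delta)\le D(v,\mu_{j-1}^\delta)+H(v)-H(u_j^\delta)+\tfrac12\delta^2.\tag{2.4}$$

In particular, $H(u_j)$ and $D(u^\dagger,\mu_j)$ are nonincreasing.

*Proof.* Expanding the definitions gives

$$\begin{aligned}D(v,\mu_j)-D(v,\mu_{j-1})+D(u_j,\mu_{j-1})&=(z-Su_j,S(u_j-v))\\&=H(v)-H(u_j)-\tfrac12\|S(v-u_j)\|^2.\end{aligned}$$

This proves (2.3). For the data $z^\delta$, the right-hand side gains the term $(\xi,S(u_j^\delta-v))\le\frac12\delta^2+\frac12\|S(v-u_j^\delta)\|^2$, which proves (2.4). For the last claim, take $v=u_{j-1}$ and $v=u^\dagger$. ∎

The following argument is taken from the convergence analysis in [8, Section 4].

**Lemma 2.2.**

(a) If $\|u_k-u^\dagger\|\le ck^{-\nu}$ with $0<\nu<1$, then R$(\nu,\nu/2)$ holds.

(b) Under SC, we have $\|u_k-u^\dagger\|\le\|w\|/\sqrt k$, and R$(1/2,0)$ holds.

*Proof.* Put $v_j=\sum_{i\le j}S(u^\dagger-u_i)$, so that $\mu_j=j(z-Su^\dagger)+v_j$. Then

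$$D(u^\dagger,\mu_j)\le(u^\dagger,u^\dagger-u_j)-j(p^\dagger,u^\dagger-u_j)-(v_j,v_j-v_{j-1}).\tag{2.5}$$

The middle term is nonpositive.

In case (a), the right-hand side is at most $cj^{-\nu}+\frac12\|v_{j-1}\|^2-\frac12\|v_j\|^2$. In case (b), the first term is at most $(w,v_j-v_{j-1})$, so the right-hand side is at most $\frac12\|v_{j-1}-w\|^2-\frac12\|v_j-w\|^2$.

Summation and monotonicity give $D(u^\dagger,\mu_k)\le ck^{-\nu}$ and $D(u^\dagger,\mu_k)\le\|w\|^2/(2k)$, respectively. Finally, summing (2.3) with $v=u^\dagger$ over $k<j\le2k$ gives

$$k\,(H(u_{2k})-H(u^\dagger))\le D(u^\dagger,\mu_k).\qquad∎$$

## 3 Noise error estimates and stopping rules

### 3.1 Noise estimates

Write

$$e_k:=u_k^\delta-u_k,\qquad m_k:=\mu_k^\delta-\mu_k,\qquad d_k:=(m_k,Se_k).$$

By (2.2), $d_k$ dominates $\|e_k\|^2$, $D(u_k^\delta,\mu_k)$ and $D(u_k,\mu_k^\delta)$. The usual contraction argument for proximal steps [9], applied to $\mu_k$, improves [7, Lemma 3.1] by a factor of order $k$.

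**Lemma 3.1.** We have $\|m_k\|\le k\delta$ and $\sum_{j\le k}d_j\le\frac12k^2\delta^2$.

*Proof.* Since $m_j+Se_j=m_{j-1}+\xi$, we have $\|m_j\|^2+2d_j\le(\|m_{j-1}\|+\delta)^2$. Induction gives the first claim. Hence $\|m_j\|^2+2d_j\le\|m_{j-1}\|^2+(2j-1)\delta^2$, and we sum over $j$. ∎

Thus $\|e_k\|$ is of order at most $\sqrt k\,\delta$ on average. For a single index the lemma gives only $k\delta$, and this order is attained.

**Remark 3.2.** Let $S$ solve the Dirichlet problem for $-\Delta$ on a bounded domain, with $Y=L^2(\Omega)$, $u_a=1$ and $u_b=2$. Take $\psi\in C_c^\infty(\Omega)$ with $\psi\le1$ and $\psi=1$ on a ball $B$. For $k\ge2$, put

$$z=S1-\Delta\psi/k,\qquad z^\delta=S1-\Delta\psi/(k-1).$$

Then $u_j=1$ for $j\le k$ and $u_j^\delta=1$ for $j<k$. Moreover, $\lambda_k^\delta=\frac{k}{k-1}\psi-S^2e_k$, so $|e_k-\frac1{k-1}|\le|S^2e_k|$ on $B$. Therefore $\|e_k\|\ge c/k\ge ck\|z^\delta-z\|$.

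The next theorem shows that such amplification requires a drop of the exact cost near the index $k$.

**Theorem 3.3.** For all integers $1\le L\le k$,

$$\|u_k^\delta-u_k\|^2\le\frac{6k^2\delta^2}{L}+8L\,\big(H(u_{k-L})-H(u_{k+L})\big).$$

*Proof.* Let $\Gamma=H(u_{k-L})-H(u_{k+L})$. By Lemma 3.1, there is an index $a$ with $k-L<a\le k$ and $d_a\le k^2\delta^2/(2L)$.

For $j\le k$, sum (2.3) with $v=u_j^\delta$ over the steps $j+1,\dots,j+L$. This gives $0\le d_j+L(H(u_j^\delta)-H(u_{k+L}))$, and hence

$$H(u_a)-H(u_j^\delta)\le\Gamma+d_j/L.$$

Now sum (2.4) with $v=u_a$ over $a<j\le k$:

$$\tfrac12\|u_k^\delta-u_a\|^2\le d_a+L\Gamma+\frac1L\sum_{j\le k}d_j+\frac{L\delta^2}2\le\frac{3k^2\delta^2}{2L}+L\Gamma.$$

Summing (2.3) with $v=u_a$ over the same steps gives $\frac12\|u_k-u_a\|^2\le L\Gamma$. The claim follows from $\|e_k\|^2\le2\|u_k^\delta-u_a\|^2+2\|u_k-u_a\|^2$. ∎

### 3.2 Stopping rules

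**Theorem 3.4.** Let $0<\delta\le1$.

(a) Suppose that $\|u_k-u^\dagger\|\le ck^{-\nu}$ for some $\nu>0$, and let $K=\lceil\delta^{-2/(2\nu+1)}\rceil$. Among $u_{K+1}^\delta,\dots,u_{2K}^\delta$, select an iterate closest to their arithmetic mean. Its error, and hence $E_{\rm post}(\delta)$, is at most $c\,\delta^{2\nu/(2\nu+1)}$.

(b) Under R$(\nu,\theta)$, we have $E_{\rm pri}(\delta)\le c\,\delta^{2\nu/(2\nu+1+\theta)}$.

(c) Under R$(\nu,\theta)$, we have $\mathcal E_k(\delta)\le c(k^{-\nu}+\delta k^{1/2+\theta})$ for all $k\ge1$. In particular, $k(\delta)=\lceil\delta^{-2/(2\nu+1+2\theta)}\rceil$ gives the error $O(\delta^{2\nu/(2\nu+1+2\theta)})$.

*Proof.* (a) Let $\eta^2$ be the mean of $\|u_j^\delta-u^\dagger\|^2$ over $K<j\le2K$. Lemma 3.1 gives $\eta\le c(K^{-\nu}+\delta\sqrt K)$. The mean of the iterates is within $\eta$ of $u^\dagger$. Their variance is at most $\eta^2$, so the selected iterate is within $\eta$ of the mean.

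(b) Take $K=\lceil\delta^{-2/(2\nu+1+\theta)}\rceil$ and $L=\lceil K^{1-\theta}\rceil\le K$. Each decrement of $H$ is counted at most $2L$ times in the sum

$$\sum_{k=2K+1}^{3K}\big(H(u_{k-L})-H(u_{k+L})\big)\le2L\,\big(H(u_K)-H(u^\dagger)\big).$$

Hence some $k\in(2K,3K]$ satisfies

$$L\big(H(u_{k-L})-H(u_{k+L})\big)\le cL^2K^{2\theta-2\nu-2}\le cK^{-2\nu}.$$

This index does not depend on $z^\delta$. Theorem 3.3 gives $\mathcal E_k(\delta)\le c(K^{-\nu}+\delta K^{(1+\theta)/2})$.

(c) For $k\ge3$, apply Theorem 3.3 with $L=\lceil k^{1-2\theta}/2\rceil$. Then $k-L\ge k/3$, and the two terms there are bounded by $c\delta^2k^{1+2\theta}$ and $ck^{-2\nu}$. For $k\le2$, use that $U_{\rm ad}$ is bounded. ∎

**Remark 3.5.** For $\theta=0$ the three orders agree. This covers the rate $\nu=1/2$ guaranteed by SC. It also covers the rate $\nu=\kappa/2$ guaranteed by the active set condition of [7] with exponent $\kappa<1$.

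Indeed, under that condition, [8, Lemmas 4.11 and 4.12] and Young's inequality bound the first two terms of (2.5) by $(w,v_j-v_{j-1})+cj^{-\kappa}$. The proof of Lemma 2.2 then gives R$(\kappa/2,0)$, and part (c) improves the order $\delta^{\kappa/(\kappa+2)}$ from [7] to $\delta^{\kappa/(\kappa+1)}$. The losses below therefore concern problems that converge faster than these conditions guarantee, or that do not satisfy them.

## 4 Lower bounds

Call a problem (P) *elementary* if $\Omega$ is a bounded interval, $S$ is compact and injective, $u_a=1$, $u_b=2$ and $z=Su^\dagger$.

**Theorem 4.1.** Let $0<\nu<1$ and $0<\theta<\nu/2$.

(a) There is an elementary problem satisfying R$(\nu,\theta)$ such that, for all small $\delta$,

$$E_{\rm post}(\delta)\asymp\delta^{2\nu/(2\nu+1)},\qquad E_{\rm pri}(\delta)\asymp\delta^{2\nu/(2\nu+1+\theta)}.$$

If $\theta<\nu-1/2$, this problem also satisfies SC.

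(b) Let $\theta>\nu-1/2$. For every function $k:(0,\infty)\to\mathbb N$, there is an elementary problem satisfying R$(\nu,\theta)$ with

$$\limsup_{\delta\to0}\ \delta^{-2\nu/(2\nu+1+2\theta)}\,\mathcal E_{k(\delta)}(\delta)>0.$$

**Corollary 4.2.** Let $0<\nu<1$. For every problem with $\|u_k-u^\dagger\|=O(k^{-\nu})$, the three exponents in the table of Section 1 are achieved by rules of the respective type. For each larger exponent and each rule of that type, the bound fails on some elementary problem in this class.

*Proof.* Combine Lemma 2.2(a) with Theorem 3.4. For optimality, let $\theta\uparrow\nu/2$ in Theorem 4.1, noting that $\nu-1/2<\nu/2$. ∎

We now prepare the proof of Theorem 4.1.

### 4.1 Noise at an active bound

In the next lemma, $b_j$ is the amount by which the accumulated noise would push $\lambda_j$ past the lower bound if the control did not react.

**Lemma 4.3.** Let $F\subset\Omega$ be measurable, with $\lambda_j\le u_a$ on $F$ for $j\le k$. Suppose that $S^*\xi=0$ or $u_a=u_b$ at almost every point outside $F$. Put

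$$b_j:=\chi_F(\lambda_j+jS^*\xi-u_a)_+,\qquad\rho_j:=m_j-j\xi,$$

and assume that $b_k\le u_b-u_a$. Then

$$\|\rho_k\|^2\le\tfrac12\sum_{j\le k}\|b_j\|^2,\qquad |e_k-b_k|\le|S^*\rho_k|\ \text{ on }F.$$

*Proof.* We have $\rho_j-\rho_{j-1}=-Se_j$ and

$$e_j=P(\lambda_j+jS^*\xi+S^*\rho_j)-P(\lambda_j).$$

Outside $F$, this gives $e_jS^*\rho_j\ge0$. On $F$ we have $e_j\ge0$, and $e_j\le b_j+S^*\rho_j$ wherever $e_j>0$. Thus $-e_jS^*\rho_j\le e_j(b_j-e_j)\le b_j^2/4$ on $F$. It follows that

$$\tfrac12\|\rho_j\|^2-\tfrac12\|\rho_{j-1}\|^2\le-(S^*\rho_j,e_j)\le\tfrac14\|b_j\|^2.$$

Summation proves the first claim. The second holds because $P(\lambda_k+kS^*\xi)=u_a+b_k$ on $F$ and $P$ is pointwise nonexpansive. ∎

### 4.2 Building blocks

Let $u_a=1$, $u_b=2$ and $z=Su^\dagger$. For an interval $B$, put $\phi_B=|B|^{-1/2}\chi_B$. For now, $S$ vanishes on functions with mean zero on each of the intervals introduced below.

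A *block* has parameters $\varepsilon,\sigma>0$ and $T,L\in\mathbb N$ with

$$\sigma^{-2}\le L\le T/4.\tag{4.1}$$

Set $r=\varepsilon/\sqrt L$ and $s=1/(4\sqrt L)$. The block consists of disjoint intervals $B,F$ and orthonormal vectors $f,g$, with

$$|B|^{1/2}=\sigma rT,\qquad |F|^{1/2}=sr(T+\sigma^{-2}),\qquad S\phi_B=\sigma f,\qquad S\phi_F=s(f+g).$$

We put $u^\dagger=1+(\sigma^2T)^{-1}$ on $B$ and $u^\dagger=1$ on $F$. Note that $s\le\sigma/4$ and $|F|\le|B|$.

**Lemma 4.4.** Let $q_k=(1+\sigma^2)^{-(k-T)_+}$. On a block,

$$\|u_k-u^\dagger\|^2=\frac{\varepsilon^2q_k^2}{\sigma^2L},\qquad\|Su_k-z\|=\sigma\|u_k-u^\dagger\|,\qquad q_k\le c\min\{1,(T/k)^2\}.$$

Moreover, $u^\dagger=S^*w$ with $w=r(T+\sigma^{-2})f$. If $T-L\le k\le T$, there is a perturbation of norm $3\varepsilon\sqrt L/k$ for which $\|u_k^\delta-u^\dagger\|\ge\varepsilon/8$.

*Proof.* Let $t_k=\sum_{j=1}^kq_j$. Then $t_k=k$ for $k\le T$, and $t_k=T+\sigma^{-2}(1-q_k)$ for $k\ge T$. Put $\mu_k=rt_kf$. The function $S^*\mu_k$ equals $t_k/T$ on $B$ and $t_k/(T+\sigma^{-2})<1$ on $F$. Hence

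$$u^\dagger-P(S^*\mu_k)=q_k(r/\sigma)\phi_B,$$

and (2.1) holds. This proves the two identities, and $k\to\infty$ gives $u^\dagger=S^*w$. Since $\sigma^2\ge1/T$, we have $q_k\le2^{1-k/T}$, which gives the bound on $q_k$.

Now take $\xi=(3rL/k)g$. Then $S^*\xi$ is supported in $F$, and for $j\le k$,

$$b_j=sr\,\big(j+3Lj/k-T-\sigma^{-2}\big)_+\,\phi_F.$$

These functions increase with $j$ and vanish for $j\le T-3L$. By (4.1), $b_k\le3L/T\le1$ and $\|b_k\|\ge srL=\varepsilon/4$. Lemma 4.3 yields $\|\rho_k\|^2\le\frac32L\|b_k\|^2$. Therefore

$$\|S^*\rho_k\|_{L^2(F)}\le\sqrt2\,s\|\rho_k\|\le\tfrac12\|b_k\|,$$

and $\|e_k\|_{L^2(F)}\ge\varepsilon/8$. Since $u_k=u^\dagger$ on $F$, the claim follows. ∎

A *cell* with parameters $(\varepsilon,M)$ consists of an interval $G$ and a unit vector $g$, with

$$|G|=\varepsilon^2,\qquad S\phi_G=M^{-1/2}g,\qquad u^\dagger=1\text{ on }G.$$

Its exact iterates are $\mu_k=0$ and $u_k=u^\dagger$. Take $\xi=4\varepsilon M^{-1/2}g$. Since $0\le u_j^\delta-u^\dagger\le1$, each step increases $(\mu_j^\delta,g)$ by at least $3\varepsilon M^{-1/2}$. Hence $\lambda_k^\delta\ge3k/M$ on $G$, and

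$$\|u_k^\delta-u^\dagger\|\ge\varepsilon/2\qquad\text{for all }k\ge M/2.\tag{4.2}$$

### 4.3 Choice of parameters

Let $0<\theta<1/2$ and $0<\nu<3/2$. On *level* $n\ge n_0$, put

$$K=2^n,\qquad N=2^{\lfloor\theta n\rfloor},\qquad\varepsilon=K^{-\nu},\qquad\sigma=N/\sqrt K,$$

where $n_0$ is so large that $N\ge4$. For $l=0,\dots,\log_2N-2$, divide $(2^lK,2^{l+1}K]$ into $N2^{-l}$ windows $(T-L,T]$ of length $L=4^lK/N$. We call these windows the *group* $(n,l)$.

Every window satisfies (4.1). There are at most $2N$ windows on level $n$, and they cover $(K,NK/2]$. Direct calculation gives

$$\frac{\sqrt L}{k}\le\frac1{\sqrt{NK}}\quad\text{for }k\in(T-L,T],\qquad\sum_{\text{group }(n,l)}\frac1{\sigma^2L}=8^{-l}.\tag{4.3}$$

For $0<\beta<3/2$, we also have

$$\sum_{n,l}2^{-2\beta n}8^{-l}\min\{1,(2^{n+l}/k)^4\}\le ck^{-2\beta}.\tag{4.4}$$

To see this, write $2^{-2\beta n}8^{-l}=2^{-2\beta(n+l)}2^{-(3-2\beta)l}$ and sum first over $l$ with $n+l$ fixed.

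### 4.4 Proof of Theorem 4.1

(a) On each level, take one block for every window and the two cells $(\varepsilon,K)$ and $(\varepsilon,NK)$. Place all their intervals side by side, and take all their vectors from an orthonormal basis of $\ell^2$. The iteration decouples over these pieces.

*The problem is well defined.* By (4.3), the intervals $B$ of group $(n,l)$ have total length at most

$$\sigma^4\,4^{l+1}K^2\,\varepsilon^2\,8^{-l}=4N^4\varepsilon^22^{-l}\le4K^{4\theta-2\nu}2^{-l}.$$

This is summable because $\theta<\nu/2$, so $\Omega$ is a bounded interval. The operator $S$ is compact, since each level has finite rank and norm $O(\sigma)$, and $\sigma\to0$.

The operator is injective on the piecewise constant functions. On their orthogonal complement, redefine it as a compact injective map into a second copy of $\ell^2$. All data used in the lower bounds lie in the first copy, so by (2.1) the corresponding iterates do not change.

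*Assumption R.* Put $\beta=\nu+\frac12-\theta<\frac32$, so that $\sigma\varepsilon\le K^{-\beta}$. Lemma 4.4, (4.3) and (4.4) give $\|u_k-u^\dagger\|\le ck^{-\nu}$ and $\|Su_k-z\|\le ck^{-\beta}$. This is R$(\nu,\theta)$, and the upper bounds follow from Theorem 3.4.

*Assumption SC.* The source element of a block satisfies $\|w\|^2\le4|B|/\sigma^2$, and cells have source element zero. The total on level $n$ is at most $cK^{1+2\theta-2\nu}$. This is summable if $\theta<\nu-1/2$.

*The lower bound for $E_{\rm pri}$.* Fix a level and put $\delta_n=4\varepsilon/\sqrt{NK}$. Every index falls into one of three cases.

1. If $k\le K$, take $z^\delta=z$. The group $(n,0)$ alone contributes the error $\varepsilon$.
2. If $K<k\le NK/2$, perturb the block whose window contains $k$. By Lemma 4.4 and (4.3), noise of norm at most $\delta_n$ produces an error of at least $\varepsilon/8$.
3. If $k>NK/2$, perturb the cell $(\varepsilon,NK)$ and use (4.2).

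Thus $E_{\rm pri}(\delta_n)\ge K^{-\nu}/8$, where $\delta_n\asymp K^{-(2\nu+1+\theta)/2}$. Since $E_{\rm pri}$ is nondecreasing and $\delta_n\asymp\delta_{n+1}$, the lower bound holds for all small $\delta$.

*The lower bound for $E_{\rm post}$.* Perturb the cell $(\varepsilon,K)$, with noise level $4K^{-\nu-1/2}$. For $k\le K$, the unperturbed group $(n,0)$ contributes the error $\varepsilon$. For $k>K$, the cell contributes at least $\varepsilon/2$. Monotonicity again extends the bound to all small $\delta$.

(b) On level $n$, put $M=N^2K$, $\delta_n=8\varepsilon/\sqrt M$ and $k_n=k(\delta_n)$. Add the cell $(\varepsilon,M/4)$ to the problem from (a). If $K<k_n<M/8$, also add a block with the parameters $\varepsilon,\sigma$ of this level and

$$T=k_n,\qquad L=\lceil T^2/M\rceil.$$

Here $T^2/M\ge\sigma^{-2}\ge1$ and $L\le2T^2/M\le T/4$, so (4.1) holds.

We have $1/(\sigma^2L)\le K^2/T^2$. Hence the new block satisfies $|B|\le N^4\varepsilon^2$ and

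$$\|u_k-u^\dagger\|^2\le c\,\varepsilon^2\min\{1,K^2/k^2\}.$$

Its squared residual is $\sigma^2$ times its squared error. Since $\nu<1$ and now also $\beta<1$, summation over $n$ shows that the enlarged problem is elementary and satisfies R$(\nu,\theta)$.

Finally, $\mathcal E_{k_n}(\delta_n)\ge\varepsilon/8$. For $k_n\le K$ this follows from the group $(n,0)$, and for $k_n\ge M/8$ from the new cell. In the remaining case it follows from the new block, because $3\varepsilon\sqrt L/T\le\delta_n$. Since $\delta_n\asymp K^{-(2\nu+1+2\theta)/2}$, the proof is complete. ∎

## 5 An example with the Poisson equation

Let $\Omega=(0,1)$ and $Y=L^2(0,1)$, and let $y=Su$ solve $-y''=u$, $y(0)=y(1)=0$. Then $S=S^*$ and $\|Sv\|_{L^\infty}\le\|v\|$. In this section $\theta$ is only a parameter of the construction. The bounds will depend on $x$ and coincide on part of $\Omega$.

**Theorem 5.1.** Let $0<\theta<1/6$ and $3/2-\theta<\nu<3/2$. There are $z\in L^2(0,1)$ and $u_a\le u_b$ in $L^\infty(0,1)$ such that SC holds, $\|u_k-u^\dagger\|\le ck^{-\nu}$, and for all small $\delta$,

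$$E_{\rm post}(\delta)\le c\,\delta^{2\nu/(2\nu+1)},\qquad E_{\rm pri}(\delta)\ge c\,\delta^{2\nu/(2\nu+1+\theta)}.$$

*Proof.* We use the levels and windows of Section 4.3. Constants do not depend on the level or the window.

**Step 1: Construction.** Take $0\le\varphi\in C_c^\infty(-\frac14,\frac14)$ with integral one. Let $V_0$ be $\varphi(\cdot-1)$ convolved four times with $\chi_{[0,1]}$. Then $V_0\in C_c^\infty(0,6)$, $V_0>0$ on $[1.4,1.6]$, and

$$W_0:=V_0''''=\sum_{i=0}^4(-1)^i\binom4i\varphi(\cdot-1-i).$$

Let $C_0=\max\{\|V_0\|_{L^\infty},\|W_0\|_{L^\infty}\}$. Choose $p_0\in C_c^\infty(0,6)$ with $p_0=C_0\operatorname{sign}W_0$ on $\{W_0\ne0\}$ and $p_0=0$ on $[1.4,1.6]$.

Put $\ell=\sqrt\sigma\le1$, and assign to every window an interval $Q=x_0+\ell\,(0,8)$. The total length on level $n$ is at most $16N\ell\le16K^{(6\theta-1)/4}$. For large $n_0$, these intervals therefore fit disjointly into $(0,\frac12)$. With $\hat x=(x-x_0)/\ell$, define

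$$A=\varepsilon\ell^{-5/2}L^{-1/2},\qquad W=AW_0(\hat x),\qquad V=A\ell^4V_0(\hat x),\qquad p=Ap_0(\hat x).$$

Then $S^2W=V$ and $\|W\|^2\asymp\varepsilon^2/(\sigma^2L)$. Also put

$$F=x_0+\ell\,(\tfrac32,\tfrac32+\tau),\qquad G=x_0+\ell\,(6,8),\qquad\tau=\frac{\tau_0}{\sigma^2L}\le\tau_0,$$

where the absolute constant $\tau_0\le1/10$ is fixed in Step 3. Define the bounds and $u^\dagger$ as follows.

- On $\{W\ne0\}$, the admissible interval has endpoints $T(p+V)$ and $u^\dagger:=T(p+V)+W$.
- On $F$, let $u_a=u^\dagger=TV$ and $u_b=u_a+1$.
- On $G$ and on $(\frac12,1)$, let $u_a=-1$, $u_b=1$ and $u^\dagger=0$.
- At all remaining points, let $u_a=u_b=u^\dagger=0$.

Summing over all windows and using (4.3), we find

$$\sum T^2A^2\ell^{-3}\le c\sum_n\varepsilon^2K^2\sigma^{-2}\le c\sum_nK^{3-2\theta-2\nu}<\infty.\tag{5.1}$$

Hence the bounds lie in $L^\infty$, and

$$z:=Su^\dagger-\sum p'',\qquad w:=-\sum\big((T+1)p+TV\big)''$$

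lie in $L^2$. The adjoint state is $p^\dagger=\sum p$. We have $u^\dagger=u_b$ where $p^\dagger>0$ and $u^\dagger=u_a$ where $p^\dagger<0$. Thus $u^\dagger$ is the unique solution of (P).

**Step 2: The exact iterates.** We claim that on each $Q$,

$$\lambda_j=jp+\min\{j,T\}V,\qquad u_j=\begin{cases}u^\dagger-W,&j\le T,\\ u^\dagger,&j>T,\end{cases}$$

and that $\lambda_j=u_j=0$ elsewhere.

These functions satisfy $\lambda_j-\lambda_{j-1}=p^\dagger+S^2(u^\dagger-u_j)=S(z-Su_j)$. On $\{W>0\}$, we have $p+V\ge0$ and $p\ge W$. So $\lambda_j\le u_a$ for $j\le T$ and $\lambda_j\ge u_b$ for $j>T$. The set $\{W<0\}$ is symmetric. On $F$ we have $\lambda_j\le u_a$, and on $G$ we have $\lambda_j=0$. Hence $u_j=P(\lambda_j)$, and the claim follows from (2.1).

Since $Sw=\lambda_{T+1}$ on each $Q$ and $Sw=0$ elsewhere, SC holds. By (4.3) and (4.4),

$$\|u_k-u^\dagger\|^2=\sum_{T\ge k}\|W\|^2\le ck^{-2\nu}.$$

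Theorem 3.4(a) now gives the bound for $E_{\rm post}$.

Fix a large level $n$ and put $M=NK$. Note that $\varepsilon\sqrt M\to0$. As in Section 4.4, it remains to find, for every $k$, noise of norm $O(\varepsilon/\sqrt M)$ that causes an error of at least $c\varepsilon$. For $k\le K$, the group $(n,0)$ gives this error without noise.

**Step 3: The indices $K<k\le M/2$.** Take the window containing $k$. Fix $\psi_0\in C_c^\infty(\frac54,\frac74)$ with $\psi_0=V_0$ on $[1.4,1.6]$, and define $\xi$ by

$$S\xi=(2L/k)A\ell^4\psi_0(\hat x).$$

Then $\|\xi\|\le c\varepsilon\sqrt L/k\le c\varepsilon/\sqrt M$. In Lemma 4.3,

$$b_j=\chi_F\,(j+2Lj/k-T)_+\,V\qquad(j\le k).$$

These functions increase with $j$ and vanish for $j\le T-2L$. On $F$ we have $LV\le b_k\le2LV$. Thus $\|b_k\|\asymp\varepsilon$, and (5.1) gives $b_k\le1$ for large $n$. The lemma yields

$$\|\rho_k\|\le\sqrt L\,\|b_k\|\le c\varepsilon\sqrt M\le1.$$

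Put $y=S\rho_k$. Then $|y|\le1$, so $e_k=y$ on $G$.

Every $h\in H^2(0,8)$ satisfies $\|h\|_{L^\infty}\le c_0(\|h''\|_{L^2(0,8)}+\|h\|_{L^2(6,8)})$, as one sees by subtracting an affine function. Scaling to $Q$ gives

$$\|y\|_{L^2(F)}\le c_0\sqrt\tau\,\big(\sigma\|\rho_k\|+\|y\|_{L^2(G)}\big)\le c_0\sqrt{\tau_0}\,\big(\|b_k\|+\|e_k\|_{L^2(G)}\big).$$

Choose $\tau_0$ with $c_0\sqrt{\tau_0}\le1/2$. Lemma 4.3 also gives $\|b_k\|\le\|e_k\|_{L^2(F)}+\|y\|_{L^2(F)}$. Since $u_k=u^\dagger$ on $F\cup G$, we conclude that

$$\|u_k^\delta-u^\dagger\|\ge\tfrac13\|b_k\|\ge c\varepsilon.$$

**Step 4: The indices $k>M/2$.** Rescale the fourth derivative of a fixed test function to the interval $(\frac12,\frac12+h)$, where $0<h\le\frac12$. This gives functions $\psi_h$ with

$$\|\psi_h\|=1,\quad\|S\psi_h\|=c_1h^2,\quad\|S^2\psi_h\|=c_2h^4,\quad\|\psi_h''\|\le ch^{-2},\quad\|\psi_h\|_{L^\infty}\le ch^{-1/2}.$$

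Put $C=4(\|w\|+1)^2$.

Suppose first that $k\le C\varepsilon^{-2}$. Take

$$\eta=\frac{\varepsilon}{\sqrt{Ck}},\qquad h^2=\frac{c_1}{2c_2\sqrt k},\qquad\xi=\eta\,\frac{S\psi_h}{\|S\psi_h\|}.$$

The noise level is $\eta\le c\varepsilon/\sqrt M$. Lemma 3.1 gives $\|m_k\|\le k\eta\le1$ and $\sum_{j\le k}\|e_j\|\le k^{3/2}\eta$. Hence $u_k^\delta-u^\dagger=Sm_k$ on $(\frac12,1)$. Since $m_k=k\xi-S\sum_{j\le k}e_j$,

$$(u_k^\delta-u^\dagger,\psi_h)\ge c_1k\eta h^2-c_2k^{3/2}\eta h^4=\frac{c_1^2}{4c_2}\,\eta\sqrt k\ge c\varepsilon.$$

Suppose finally that $k>C\varepsilon^{-2}$. Take $h=M^{-1/4}$ and $\xi=\varepsilon S\psi_h$, which has norm $c_1\varepsilon/\sqrt M$. For large $n$, the function $\hat u=u^\dagger+\varepsilon\psi_h$ is admissible. For the data $z^\delta$, its adjoint state is $p^\dagger$, which vanishes on $(\frac12,1)$. So $\hat u$ solves the perturbed problem.

It satisfies SC with the element $w-\varepsilon\psi_h''$, whose norm is at most $\|w\|+1$ for large $n$. Lemma 2.2(b) gives $\|u_k^\delta-\hat u\|\le\varepsilon/2$. Therefore $\|u_k^\delta-u^\dagger\|\ge\varepsilon/2$. ∎

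**Remark 5.2.** We do not claim that the exponent in Theorem 5.1 is the worst possible for the Poisson equation. It also remains open whether this equation admits a gap with constant bounds.

The lower bounds concern single iterates computed with a constant parameter. The proof of Theorem 3.4(a) shows that the mean of the iterates there attains $\delta^{2\nu/(2\nu+1)}$ with an a priori choice of $K$. For variable parameters $\alpha_j$ and $\gamma_k=\sum_{j\le k}\alpha_j^{-1}$, the proof of Lemma 3.1 gives $\sum_{j\le k}\alpha_j^{-1}\|e_j\|^2\le\gamma_k^2\delta^2/2$. Thus $\|e_k\|\le c\sqrt{\gamma_k}\,\delta$ whenever $\alpha_k\gamma_k$ is bounded. This requires $\alpha_k$ to decay geometrically, and so gives up the well-conditioned subproblems that motivate the method in [7, 8].
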